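\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear]{natbib}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lse}{\hat\phi_n}
\newcommand{\core}{\mathfrak{C}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\begin{document}
\title{\textsc{Floating Projections and the Limit of the Multivariate Convex Least Squares Estimator}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study what convex least squares estimates from an i.i.d.\ sample with a square integrable response, assuming nothing about the design, the regression function or the dimension $d$. The answer is given by a deterministic problem in which a supporting hyperplane may be violated with probability $\delta$. Up to an explicit error with absolute constants, the expected mean squared residual lies between the values of this problem at two levels, of orders $1/n$ and $d(\log n)^2/n$. Whenever the value changes little over this range, the fitted values are close to the responses clipped to a deterministic band. For fixed $d$ we deduce the almost sure limit of the fitted values under every such distribution, and a necessary and sufficient condition for consistency. For a class of designs with rotational symmetry and a response driven by finitely many features, we find the exact limit when $d\to\infty$ and $n$ is of critical size. On a ball, with a convex regression function of finitely many coordinates and of polynomial growth, and with independent errors, the limit away from a boundary layer is a conditional expectile and not the conditional mean.
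\end{abstract}

\section{Introduction}
Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of a random pair $(X,Y)\in\R^d\times\R$ with $\E Y^2<\infty$, and let $\lse$ minimize
\[ \sum_{i=1}^n (Y_i-\psi(X_i))^2 \]
over all convex functions $\psi$. \cite{ss} characterized this estimator. They proved that it is consistent, together with its subdifferentials, when the regression function is convex, $d$ is fixed and the law $\nu$ of $X$ is equivalent to Lebesgue measure on a convex set. Here we ask what $\lse$ estimates when none of these three conditions is imposed.

The univariate estimator goes back to \cite{hil}, and its consistency to \cite{hp}. The multivariate quadratic program appears in \cite{kuo}. \cite{lg} also proved consistency and showed, under their conditions, that a nonconvex regression function is replaced in the limit by its $L^2$ projection on the convex functions. Risk bounds, often with a constraint on values or slopes, are due to \cite{hw}, \cite{kdr} and \cite{kggs}, and have recently been sharpened by \cite{wang} and \cite{cz}. These bounds treat $d$ as a constant and the design as regular, so that the target of the estimator is the usual population projection.

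In general that is the wrong target. Consider an observation that is a vertex of the convex hull of the design. Its fitted value can be raised at no cost to the other observations, so its residual is never positive. If a fixed fraction of the observations have some freedom of this kind, the fit follows the noise there and becomes biased elsewhere. This happens for singular designs in the plane. It also happens for Gaussian and uniform designs when $d$ is large.

We show that one deterministic problem accounts for all of this freedom. For a Borel function $f:\R^d\to\R$ and $\delta>0$ put
\begin{align}
T_\delta f(x)&=\sup\{a(x): a \text{ affine},\ \nu(a>f)\le\delta\},\label{eq:T}\\
V(\delta)&=\inf_f\ \E\big[(f(X)-Y)_+^2+(Y-T_\delta f(X))_+^2\big].\label{eq:V}
\end{align}
The two halves of the squared loss are charged to two different functions. For a nearly optimal $f$, we call the response clipped to the band between $f$ and $T_\delta f$ a \emph{floating projection}. Our results are as follows.

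Theorem \ref{t1} holds for every distribution, every $d$ and every $n\ge3$. Up to an explicit error, it places the expected mean squared residual between the values of $V$ at two levels, of orders $1/n$ and $d(\log n)^2/n$. If $V$ changes little over this range, the fitted values are close to the floating projection at level $1/n$. Since $V$ is bounded and monotone, that proviso can fail only on a bounded number of disjoint ranges. Neither the proviso nor the factor $d$ can be removed.

Theorem \ref{t2} treats a fixed distribution. The fitted values always have an almost sure limit, and we identify it. When the regression function is convex, they are consistent if and only if there is no noise at the points of halfspace depth zero.

Theorem \ref{t3} treats $d\to\infty$, for designs that are rotationally symmetric outside finitely many coordinates and satisfy (A1)--(A3) below. At the critical sample size the estimator converges to the solution of a convex problem in finitely many variables. On the ball this problem can be solved explicitly. If $dn^{-2/d}\to2\Delta$, the regression function is a convex function of finitely many coordinates with polynomial growth, and the errors are independent symmetric signs of size $\sigma$, the risk tends to $\sigma^2\tanh(\Delta/2)$.

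The operator (\ref{eq:T}) is modeled on the floating body, whose connection with random convex hulls is due to \cite{bl}. That connection was extended to arbitrary distributions by \cite{bfghr} and \cite{hlo}. The floating functions of \cite{lsw} cut a given volume from an epigraph, whereas we measure the cut by the design. Our main lemma uses the greedy encoding behind the container method \citep{kw,bms,st}. Raising supporting hyperplanes in order to fit noise is a familiar device in lower bounds; see, for instance, \cite{cz}. The scaling $dn^{-2/d}\to2\Delta$ is the one found by \cite{bkt} for the volume of a random polytope in a ball.

Section \ref{s2} describes the estimator and the floating projection. Section \ref{s3} states the main results and derives them from three lemmas, which are proved in Section \ref{s4}. The Appendix collects auxiliary results.

\section{Characterization and finite sample properties}\label{s2}
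We write $\mu$ for the law of $(X,Y)$ and $\mu_n$ for the empirical measure. The norms in $L^2(\mu)$ and $L^2(\mu_n)$ are $\|\cdot\|_2$ and $\|\cdot\|_n$; the latter is also applied to vectors in $\R^n$. The letters $c,C,C_1$ denote positive absolute constants, and $c,C$ may change from line to line. A function with values in $[-\infty,\infty]$ is convex if its epigraph is. We write $[\![u,v]\!]$ for the interval with endpoints $u$ and $v$, in either order.

\subsection{The least squares estimator}
We recall some facts from Section 2 of \cite{ss}. The \emph{envelope} of $z\in\R^n$ is the closed convex function
\[ x\mapsto\inf\Big\{\sum_j\lambda_jz_j:\ \lambda_j\ge0,\ \sum_j\lambda_j=1,\ \sum_j\lambda_jX_j=x\Big\}. \]
The set $\mathcal K$ of vectors $(\psi(X_i))_{i\le n}$ with $\psi$ real-valued and convex is a closed convex cone. A vector $z$ belongs to $\mathcal K$ if and only if its envelope equals $z_i$ at each $X_i$. The fitted values are the projection of $(Y_i)_{i\le n}$ on $\mathcal K$, and $\lse$ denotes their envelope. This construction commutes with invertible affine maps of $X$. With $R_n=\|Y-\lse\|_n^2$ we have
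\begin{equation}\label{eq:proj}
\|\lse\|_n^2+R_n=\|Y\|_n^2,\qquad \|\lse-z\|_n^2\le\|Y-z\|_n^2-R_n\quad(z\in\mathcal K).
\end{equation}

\subsection{The floating projection}
Call an affine function $a$ \emph{admissible} for $(f,\delta)$ if $\nu(a>f)\le\delta$. Sufficiently negative constants are admissible, so $T_\delta f$ is a lower semicontinuous convex function with values in $(-\infty,\infty]$. It is nondecreasing in $f$ and in $\delta$. The \emph{band} of $(f,\delta)$ at $x$ is the interval from $f(x)\wedge T_\delta f(x)$ to $T_\delta f(x)$. Its point nearest to $y$ is
\[ \theta_{f,\delta}(x,y)=(y\vee f(x))\wedge T_\delta f(x). \]
Put $L_\delta(f)=\|Y-\theta_{f,\delta}\|_2^2$, and let $L^\circ_\delta(f)$ be the expectation in (\ref{eq:V}).

\begin{lemma}\label{l:basic}
\begin{enumerate}[(i)]
\item $L_\delta(f)\le L_\delta^\circ(f)$ and $V(\delta)=\inf_fL_\delta(f)$.
\item $V$ is nonincreasing and $0\le V\le\E Y^2$. Replacing $Y$ by $Y'$ changes $L_\delta(f)^{1/2}$ and $V(\delta)^{1/2}$ by at most $(\E(Y-Y')^2)^{1/2}$.
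\item For finitely many $\lambda_j>0$ and $\delta=\sum_j\delta_j$, we have $T_\delta(\sum_j\lambda_jf_j)\ge\sum_j\lambda_jT_{\delta_j}f_j$.
\item $\|\theta_{f,\delta}-\theta_{f',\delta'}\|_2^2\le2L_\delta(f)+2L_{\delta'}(f')-4V(\delta+\delta')$.
\end{enumerate}
\end{lemma}
\begin{proof}
An admissible function lies below $T_\delta f$ everywhere. Hence $f$ and $f\wedge T_\delta f$ have the same admissible functions, and $L_\delta(f)=L^\circ_\delta(f\wedge T_\delta f)$. This gives (i). For (ii), note that $0$ lies in the band of $f=0$, and that $L_\delta(f)$ is the mean squared distance from $Y$ to the band. For (iii), if $a_j$ is admissible for $(f_j,\delta_j)$, then $\sum\lambda_ja_j$ is admissible for $(\sum\lambda_jf_j,\delta)$. In (iv) we may assume $f\le T_\delta f$ and $f'\le T_{\delta'}f'$. By (iii), the average of $\theta_{f,\delta}$ and $\theta_{f',\delta'}$ lies in the band of $((f+f')/2,\delta+\delta')$. Now apply the parallelogram law.
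\end{proof}

When $n\delta$ is small, the clipped responses are almost the values of a convex function.

\begin{lemma}\label{l:feas}
Let $\theta_i=\theta_{f,\delta}(X_i,Y_i)$ and let $\psi$ be the envelope of $(\theta_i)_{i\le n}$. Then $\min_j\theta_j\le\psi(X_i)\le\theta_i$ and
\[ \PP(\psi(X_i)<\theta_i\mid X_i,Y_i)\le n\delta. \]
\end{lemma}
\begin{proof}
The first claim is clear. Fix $(X_i,Y_i)$ and $t<\theta_i$. Lowering an admissible function keeps it admissible, so there is one with $a(X_i)=t$. With conditional probability at least $1-n\delta$ we have $a(X_j)\le f(X_j)$ for all $j\ne i$. As $a\le T_\delta f$, on this event $a(X_j)\le\theta_j$ for all $j$. Then $a\le\psi$, and so $\psi(X_i)\ge t$. Let $t\uparrow\theta_i$.
\end{proof}

\section{The limit of the least squares estimator}\label{s3}
Our first theorem needs no assumption on the design. We will apply it in two settings, which we describe first.

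\subsection{Fixed dimension}
Here $\mu$ does not depend on $n$, and we assume only that $\E Y^2<\infty$. The halfspace depth $D(x)$ is the infimum of $\nu(H)$ over the closed halfspaces $H$ containing $x$. Let
\[ \core=\{x:D(x)>0\}. \]
This is the convex core of $\nu$ in the sense of \cite{cm}; see Lemma \ref{l:core}. For a Borel convex function $g:\R^d\to[-\infty,\infty]$ define
\[ \theta_g(x,y)=\begin{cases}g(x),&x\in\core,\\ y\vee g(x),&x\notin\core,\end{cases}\qquad J(g)=\E(Y-\theta_g(X,Y))^2. \]

\subsection{Growing dimension}
Here we have a sequence of models indexed by $d\to\infty$, with $n=n_d$. For a fixed $k\ge0$, $m=d-k$ and a number $s=s_d>0$, we suppose that
\[ X=(W,(1+sZ)U)\in\R^k\times\R^m. \]
Here $1+sZ>0$, and $U$ is uniform on the unit sphere and independent of $(W,Z,Y)$. Thus $Z$ is the standardized length of the last $m$ coordinates. We assume the following.
\begin{enumerate}
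\item[(A1)] $s\to0$, $\log(1/s)=o(d)$ and $n^{-2/d}/(2s)\to\Delta\in(0,\infty)$.
\item[(A2)] There is an open convex set $O\subset\R^k\times\R$ such that $(w,z')\in O$ whenever $(w,z)\in O$ and $z'<z$. The pair $(W,Z)$ has a density $q_d$ that converges locally uniformly on $O$ to a continuous positive function $q$ with $\int_Oq=1$.
\item[(A3)] The conditional law of $Y$ given $(W,Z)$ does not depend on $d$, and $|W|^2+Z^2+Y^2$ is uniformly integrable.
\end{enumerate}
By Scheff\'e's lemma, $(W,Z,Y)$ converges in total variation. Let $\E_\infty$ denote expectation under the limit. Let $\mathcal G$ be the class of convex functions $G:\R^k\times\R\to[-\infty,\infty]$ that are nondecreasing in the last variable, and put
\begin{gather*}
\vartheta_G(w,z,y)=(y\vee G(w,z))\wedge G(w,z+\Delta),\\
J_\Delta(G)=\E_\infty(Y-\vartheta_G)^2,\qquad v(\Delta)=\inf_{G\in\mathcal G}J_\Delta(G).
\end{gather*}

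\subsection{Main results}
\begin{thm}\label{t1}
Let $\mu$ be any law on $\R^d\times\R$ with $\E Y^2\le1$. For $n\ge3$, $M\ge1$ and $0<\eta\le1$ put
\begin{gather*}
\delta_-=\frac\eta n,\qquad\delta_+=\frac{d(\log n)^2}{\eta^3n},\\
e=M^2\eta+\|(|Y|-M)_+\|_2,\qquad\Gamma=V(\delta_-)-V(2\delta_+).
\end{gather*}
Take any $\delta\in[\delta_-,\delta_+]$ and any Borel $f:\R^d\to\R$, and let $B=L_\delta(f)-V(\delta)+\Gamma+e$. Then, with an absolute constant $C$,
\begin{enumerate}[(i)]
\item $V(\delta_+)-Ce\le\E R_n\le V(\delta_-)+Ce$;
\item $\E\|\lse-\theta_{f,\delta}\|_n^2\le CB$;
\item for $(X,Y)\sim\mu$ independent of the sample,
\[ \E\Big[1\wedge\dist\big(\theta_{f,\delta}(X,Y),[\![Y,\lse(X)]\!]\big)^2\Big]\le CB. \]
\end{enumerate}
\end{thm}

Part (iii) says that a prediction at a new point lies in the band, as far as the response can detect the edges of the band. Since $0\le V\le1$, among any collection of sample sizes whose intervals $[\delta_-,2\delta_+]$ are disjoint, at most $1/\eta$ have $\Gamma>\eta$.

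Some exceptional sample sizes are unavoidable. Let $\nu$ be uniform on $n$ points in convex position and let $Y$ be an independent random sign. The fitted values are then averages of an asymptotically Poisson number of responses, and no function of $(X_i,Y_i)$ approximates them.

The factor $d$ in $\delta_+$ is also needed. Let $X$ be $0$ or standard normal with equal probabilities, and let $Y=\ind\{X=0\}$. For $n=d$ an affine function interpolates the data, so $R_n=0$. Now let $\delta\le1/16$. If $T_\delta f(0)>1/2$, then $\nu(x\neq0,f(x)>1/2)\ge3/16$. Otherwise the second term in (\ref{eq:V}) contributes at least $1/8$. Hence $V(\delta)\ge3/64$, and (i) fails with $d/(16n)$ in place of $\delta_+$.

\begin{thm}\label{t2}
Let $\mu$ be any fixed law on $\R^d\times\R$ with $\E Y^2<\infty$. Then $J$ has a minimizer $g$, and $\theta_g$ is the same $\mu$-almost everywhere for all minimizers. Moreover:
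\begin{enumerate}[(i)]
\item $R_n\to J(g)$ and $\|\lse-\theta_g\|_n\to0$ almost surely.
\item Almost surely, $\lse\to g$ uniformly on compact subsets of the interior of the support of $\nu$, and $\sup_{\xi\in\partial\lse(x)}\dist(\xi,\partial g(x))\to0$ at every point $x$ of that interior.
\item Suppose that $\E(Y\mid X)=\phi(X)$ for a Borel convex $\phi$. Then $\|\lse-\phi\|_n\to0$ almost surely if and only if
\[ \PP(D(X)=0,\ Y\ne\phi(X))=0. \]
\end{enumerate}
\end{thm}

If $\nu$ is equivalent to Lebesgue measure on a closed convex set, then $\nu(\core)=1$ and we recover the stochastic design theorem of \cite{ss}. When $\nu(\core)<1$, the failure of consistency need not stay at the boundary. For a nondegenerate error $\epsilon$ with mean zero and finite variance, and $0<p<1$, let $c_p<0$ be the solution of
\begin{equation}\label{eq:exp}
\E(c_p-\epsilon)_+=p\,\E(\epsilon-c_p)_+.
\end{equation}
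This is the expectile of $\epsilon$ at level $p/(1+p)$ \citep{np}. It minimizes $t\mapsto\E(t-\epsilon)_+^2+p\,\E(\epsilon-t)_+^2$. Let $d\ge2$, and let $X$ be uniform in the unit ball with probability $p$ and uniform on the sphere otherwise. Let $Y=\epsilon$ be independent of $X$. Then $\core$ is the open ball. The mean of a convex function over the sphere is at least its mean over the ball, so Jensen's inequality shows that $g\equiv c_p$ minimizes $J$. Thus $\lse\to c_p\ne0$ throughout the open ball.

\begin{thm}\label{t3}
Under (A1)--(A3), $J_\Delta$ has a minimizer $G\in\mathcal G$, and $\vartheta_G$ is almost surely the same for all minimizers under the limit law. As $d\to\infty$:
\begin{enumerate}[(i)]
\item $\E R_n\to v(\Delta)$, the variables $\lse(X_1)^2$ are uniformly integrable, and
\[ \lse(X_1)-\vartheta_G(W_1,Z_1,Y_1)\to0\quad\text{in probability}. \]
\item For a new observation, $\dist(\vartheta_G(W,Z,Y),[\![Y,\lse(X)]\!])\to0$ in probability. If the conditional laws of $Y$ have support $\R$, then for every $\gamma>0$,
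\[ \PP\big(G(W,Z)-\gamma\le\lse(X)\le G(W,Z+\Delta)+\gamma\big)\to1. \]
\end{enumerate}
\end{thm}

\begin{cor}\label{c1}
Let $Y=\phi(W)+\epsilon$, where $\phi:\R^k\to\R$ is a fixed convex function of polynomial growth. Let $\epsilon$ be independent of $X$, with a fixed law of mean zero and variance $\sigma^2\in(0,\infty)$. Let $0<\Delta<\infty$.
\begin{enumerate}[(i)]
\item Let $X$ be uniform in the unit ball of $\R^d$, let $W$ be $\sqrt d$ times its first $k$ coordinates, and let $dn^{-2/d}\to2\Delta$. Put $p=e^{-\Delta}$. The event $|X|<1-\Delta/d$ has limiting probability $p$. Conditionally on it, $\lse(X)-\phi(W)\to c_p$ in probability, both for a design point and for a new point. Moreover,
\[ \E\|\lse-\phi(W)\|_n^2\to p\,c_p^2+(1-p)\,\E(\epsilon\vee c_p)^2. \]
For $\epsilon=\pm\sigma$ this limit is $\sigma^2\tanh(\Delta/2)$.
\item Let $X$ be standard normal, let $W$ be its first $k$ coordinates, and let $\sqrt{d/2}\,n^{-2/d}\to\Delta$. Then Theorem \ref{t3} holds with a standard normal limit for $(W,Z)$, and
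\[ \E\|\lse-\phi(W)\|_n^2\to\E_\infty(\vartheta_G-\phi(W))^2. \]
For $\phi=0$ this limit is
\[ \sigma^2-\min_G\E_\infty\big[(G(Z)-\epsilon)_+^2+(\epsilon-G(Z+\Delta))_+^2\big], \]
where $G$ ranges over the convex nondecreasing functions of one variable.
\end{enumerate}
\end{cor}

\subsection{Proof of the main results}
\noindent\emph{Proof of Theorem \ref{t1}.} Since $V\le1$ and $\E R_n\le1$, all three assertions are trivial if $e$ exceeds the absolute constant $\eta_0\le1$ of Lemma \ref{l:cont} below. So assume $e\le\eta_0$. Let $\tilde Y$ be $Y$ truncated to $[-M,M]$, and let $\tau=\|Y-\tilde Y\|_2\le e$.

\medskip\noindent\textbf{Step I:} We first turn a band into a convex fit. Choose $f^-$ with $L^\circ_{\delta_-}(f^-)\le V(\delta_-)+e$. Replacing $f^-$ by $f^-\vee(-M)$ increases $L^\circ_{\delta_-}$ by at most $\tau^2$. We may therefore assume that $f^-\ge-M$ and
\[ L_{\delta_-}(f^-)\le V(\delta_-)+2e\le3. \]
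Let $\theta^-=\theta_{f^-,\delta_-}\ge-M$, and let $\psi^-$ be the envelope of its sample values. Each $\psi^-(X_i)$ lies between $-M$ and $\theta^-(X_i,Y_i)$. Lemma \ref{l:feas} then gives
\begin{align}
\E\|Y-\psi^-\|_n^2&\le L_{\delta_-}(f^-)+\eta\,\E(Y+M)^2\le V(\delta_-)+Ce,\label{eq:up1}\\
\E\|\psi^--\theta^-\|_n^2&\le\eta\,\E(\theta^-+M)^2\le Ce.\label{eq:up2}
\end{align}
The upper bound in (i) follows from (\ref{eq:up1}).

\medskip\noindent\textbf{Step II:} Conversely, every convex fit can be turned into a band whose \emph{population} loss is hardly larger than the \emph{empirical} loss of the fit. This is the content of the next lemma, proved in Section \ref{p:cont}.

\begin{lemma}\label{l:cont}
There is an absolute constant $\eta_0\in(0,1]$ with the following property. Suppose that $|Y|\le M$, $n\ge3$ and $\eta\le\eta_0$. With probability at least $1-\eta$, for every closed convex $\psi:\R^d\to[-M,\infty]$ with $\|\psi\|_n\le2M$ there is a Borel $f:\R^d\to\R$ such that $\psi\le T_{\delta_+}f$ everywhere and
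\[ \int(f-\psi)_+^2\,d\nu\le CM^2\eta,\qquad L_{\delta_+}(f)\le\|Y-\psi\|_n^2+CM^2\eta. \]
\end{lemma}

Put $\tau_n=\|Y-\tilde Y\|_n$. Let $\Omega$ be the event that $\tau_n\le1$ and the conclusion of the lemma holds for $\tilde Y$. Then $\PP(\Omega^c)\le\eta+\tau^2\le e$. On $\Omega$ the function $\psi=\lse\vee(-M)$ satisfies
\[ \|\psi\|_n\le\|Y\|_n\le2M,\qquad\|\tilde Y-\psi\|_n\le R_n^{1/2}+\tau_n. \]
Let $\hat f$ be the function that the lemma provides. By Lemma \ref{l:basic}(ii), its loss for the original response satisfies, on $\Omega$,
\begin{equation}\label{eq:Lam}
V(\delta_+)\le L_{\delta_+}(\hat f)\le\Lambda:=\Big(\big[(R_n^{1/2}+\tau_n)^2+Ce\big]^{1/2}+\tau\Big)^2.
\end{equation}
As $\E R_n\le1$ and $\E\tau_n^2=\tau^2$, the Cauchy--Schwarz inequality gives $\E\Lambda\le\E R_n+Ce$. Taking expectations over $\Omega$ proves the lower bound in (i).

\medskip\noindent\textbf{Step III:} By (\ref{eq:proj}), (\ref{eq:up1}) and (i), $\E\|\lse-\psi^-\|_n^2\le\Gamma+Ce$. By Lemma \ref{l:basic}(iv),
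\[ \E\|\theta^--\theta_{f,\delta}\|_n^2\le2L_{\delta_-}(f^-)+2L_\delta(f)-4V(2\delta_+)\le CB. \]
Together with (\ref{eq:up2}), these bounds prove (ii).

\medskip\noindent\textbf{Step IV:} On $\Omega$ let $\hat\theta=\theta_{\hat f,\delta_+}$. The number $\hat\theta(x,y)$ lies between $y$ and every point of the band at $x$. Since $\psi\le T_{\delta_+}\hat f$, it follows that
\[ \dist\big(\hat\theta(x,y),[\![y,\psi(x)]\!]\big)\le(\hat f(x)-\psi(x))_+. \]
Replacing $\psi$ by $\lse$ adds at most $(-M-y)_+$ to the left side. Also, by Lemma \ref{l:basic}(iv) and (\ref{eq:Lam}),
\[ \|\hat\theta-\theta_{f,\delta}\|_2^2\le2\Lambda+2L_\delta(f)-4V(2\delta_+). \]
On $\Omega$, the conditional expectation in (iii) given the sample is therefore at most $C(\Lambda+L_\delta(f)-2V(2\delta_+)+e)$. Now use $\E\Lambda\le V(\delta_-)+Ce$ and $\PP(\Omega^c)\le e$. \qed

\bigskip\noindent\emph{Proof of Theorem \ref{t2}.}

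\medskip\noindent\textbf{Step I:} Let $J(g)<\infty$. We claim that the sample values of $\theta_g$ lie in $\mathcal K$ almost surely. They lie on or above the graph of $g$, so their envelope is at least $g$. The envelope therefore takes the right value at each $X_i\in\core$. By Lemma \ref{l:core}, a point $X_i\notin\core$ is almost surely outside the convex hull of the other design points, so the envelope takes the right value there too. Hence, by (\ref{eq:proj}),
\begin{equation}\label{eq:fix}
\|\lse-\theta_g\|_n^2\le\|Y-\theta_g\|_n^2-R_n.
\end{equation}
In particular $\E R_n\le J_*:=\inf J$.

\medskip\noindent\textbf{Step II:} After rescaling $Y$, apply Theorem \ref{t1}(i) and let $n\to\infty$, then $\eta\to0$, then $M\to\infty$. This gives $\liminf\E R_n\ge V(0+)$. The following lemma, proved in Section \ref{p:fix}, closes the chain of inequalities.

\begin{lemma}\label{l:fix}
$J_*\le V(0+)$.
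\end{lemma}

Thus $\E R_n\to J_*$. The residual sum of squares of a sample is at least the sum of those of two complementary blocks. By the subadditive ergodic theorem \citep{king}, $R_n\to J_*$ almost surely.

\medskip\noindent\textbf{Step III:} Take expectations in (\ref{eq:fix}) and let $n\to\infty$. The triangle inequality gives
\[ \|\theta_g-\theta_{g'}\|_2\le(J(g)-J_*)^{1/2}+(J(g')-J_*)^{1/2}. \]
This proves uniqueness. It also yields a minimizing sequence $(g_j)$ for which $\theta_{g_j}$ converges in $L^2$ and almost everywhere. The function $g=\limsup g_j$ is Borel and convex, and $\theta_g=\lim\theta_{g_j}$. So $g$ is a minimizer. Part (i) now follows from (\ref{eq:fix}) and the strong law.

\medskip\noindent\textbf{Step IV:} Let $S$ be the interior of the support of $\nu$. Then $S\subset\core$ and $g$ is finite on a dense subset of $S$, so $g$ is finite and continuous on $S$. Almost surely, every rational ball in $S$ receives a positive limiting fraction of the design. By (i), for each $x\in S$ there are then points $x_n\to x$ with $\lse(x_n)\to g(x)$.

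Applied at the vertices of a small simplex around $x$, this shows that $\lse$ is eventually bounded above near $x$. Since $\lse(x_n)$ is bounded, convexity makes the $\lse$ eventually bounded and equi-Lipschitz on a smaller neighborhood. They therefore converge locally uniformly to $g$. The assertion on subdifferentials is Theorem 24.5 of \cite{rock}. This proves (ii).

By (i), $\|\lse-\phi\|_n\to\|\theta_g-\phi(X)\|_2$ almost surely. If this limit is zero, then $Y\le\phi(X)$ on $\{X\notin\core\}$, and the conditional mean forces equality. Conversely, suppose that $Y=\phi(X)$ on that event. Then $\theta_\phi=\phi(X)$, and every $g$ satisfies
\[ J(g)\ge\E[(Y-g(X))^2;X\in\core]\ge\E[(Y-\phi(X))^2;X\in\core]=J(\phi). \]
So $\phi$ is a minimizer, and (iii) follows. \qed

\bigskip\noindent\emph{Proof of Theorem \ref{t3}.} Let $\mathcal G_0\subset\mathcal G$ consist of the finite maxima of affine functions that are nondecreasing in $z$. The next lemma, proved in Section \ref{p:grow}, solves the deterministic problem.

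\begin{lemma}\label{l:grow}
Assume (A1)--(A3).
\begin{enumerate}[(i)]
\item $J_\Delta$ has a minimizer $G$, and $\vartheta_G$ is almost surely unique. There are $G_j\in\mathcal G_0$ with $\E_\infty(\vartheta_{G_j}-\vartheta_G)^2\to0$.
\item If $\log(n\delta)=o(d)$, then $V(\delta)\to v(\Delta)$. Moreover, for $G'\in\mathcal G_0$ and $f(w,x')=G'(w,(|x'|-1)/s)$,
\[ \limsup L_\delta(f)\le J_\Delta(G'),\qquad\limsup\|\theta_{f,\delta}-\vartheta_{G'}\|_2^2\le J_\Delta(G')-v(\Delta). \]
\end{enumerate}
\end{lemma}

Rescale so that $\E Y^2\le1$. By (A1), $\log n=o(d^2)$. So for fixed $\eta$, part (ii) of the lemma applies to $\delta_-$, $1/n$, $\delta_+$ and $2\delta_+$, and $\Gamma\to0$. By (A3), $e$ can be made small uniformly in $d$. Theorem \ref{t1} with $\delta=1/n$ gives $\E R_n\to v(\Delta)$ and, by exchangeability,
\[ \limsup_d\E\big(\lse(X_1)-\vartheta_{G_j}(W_1,Z_1,Y_1)\big)^2\le C\big(J_\Delta(G_j)-v(\Delta)\big). \]
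The right side tends to zero as $j\to\infty$. For each $j$, the variables $\vartheta_{G_j}^2$ are uniformly integrable by (A3). Convergence in total variation allows us to pass from $\vartheta_{G_j}$ to $\vartheta_G$ in probability. This proves (i). The same argument with Theorem \ref{t1}(iii) proves the first claim in (ii).

That claim implies
\[ \PP\big(Y\vee\lse(X)<G(W,Z)-\gamma\big)\to0. \]
Given $(W,Z)$, the new response $Y$ is independent of $\lse(X)$. The conditional probability of $Y<G(W,Z)-\gamma$ is a fixed function of $(W,Z)$, positive wherever $G>-\infty$. Since $(W,Z)$ converges in total variation, $\PP(\lse(X)<G(W,Z)-\gamma)\to0$. The upper bound is proved in the same way. \qed

\bigskip\noindent\emph{Proof of Corollary \ref{c1}.} For the ball take $s=1/d$ and rescale the first $k$ coordinates. The density $q_d$ is proportional to $(1+z/d)^{m-1}$ on the set where $z>-d$ and $|w|^2+2z+z^2/d<0$. This set lies in $O=\{|w|^2+2z<0\}$, and on it $(1+z/d)^{m-1}\le e^{z/2}$ for large $d$. So (A1)--(A3) hold with $q=(2\pi)^{-k/2}e^z$. Shifting $z$ by $\Delta$ gives
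\[ J_\Delta(G)\ge\E_\infty\big[(G(W,Z)-Y)_+^2+e^{-\Delta}(Y-G(W,Z))_+^2\big], \]
with equality if $G=\infty$ off $O$. By (\ref{eq:exp}), a minimizer is $G=\phi(w)+c_p$ on $O$ and $G=\infty$ elsewhere. Thus $\vartheta_G-\phi(W)$ equals $c_p$ if $(W,Z+\Delta)\in O$, and equals $\epsilon\vee c_p$ otherwise.

We have $d(1-|X|)=-Z-|W|^2/2+o_P(1)$, and the limit of this variable is standard exponential. The claims about design points and the risk now follow from Theorem \ref{t3}(i). For new points, the last paragraph of the preceding proof applies with small $\gamma$, because $\epsilon$ has mass on both sides of $c_p$. If $\epsilon=\pm\sigma$, then $c_p=-\sigma(1-p)/(1+p)$, and the limiting risk is $\sigma^2(1-p)/(1+p)=\sigma^2\tanh(\Delta/2)$.

For (ii), divide the last $m$ coordinates by $\sqrt m$ and take $s=(2d)^{-1/2}$. Stirling's formula for the chi density gives (A2) with $O=\R^{k+1}$, and the fourth moments of $Z$ are bounded. For $\phi=0$ take $k=0$ and use the identity in (\ref{eq:proj}). \qed

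\subsection{The componentwise nonincreasing case}
Theorem \ref{t1} also holds for the convex, componentwise nonincreasing estimator of \cite{ss}, provided that only nonincreasing affine functions are allowed in (\ref{eq:T}). Indeed, this class contains the constants and is closed under positive combinations, so Lemma \ref{l:basic} is unchanged. Lemma \ref{l:feas} holds for the nonincreasing envelope of their Section 2.4, and the feasible vectors again form a closed convex cone. Finally, every affine minorant of a proper nonincreasing function is nonincreasing, so the proof of Lemma \ref{l:cont} applies as written to nonincreasing $\psi$.

\section{Proofs of the lemmas}\label{s4}
\subsection{Proof of Lemma \ref{l:cont}}\label{p:cont}
After the map $y\mapsto(y+3M)/(2M)$ we may assume that $1\le Y\le2$, $\psi\ge1$ and $\|\psi\|_n\le3$. The errors to be proved are then $C\eta$. Write $\delta=\delta_+$. If $\delta\ge1$, take $f\equiv1$, for which $T_\delta f\equiv\infty$. So assume $\delta<1$, which implies $\eta^3>(\log n)^2/n$.

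Let $t_j=(1+\eta)^j$, let $N$ be the least integer with $t_N\ge3\sqrt n$, and put $\beta=\delta/(2N+2)$. Then $1/\eta\le N\le C(\log n)/\eta$, so
\begin{equation}\label{eq:beta}
\frac{c\,d\log n}{\eta^2n}\le\beta\le\eta.
\end{equation}
Let $\mathcal H$ be the class of sets $\{a>0\}$ with $a$ affine. Its VC dimension is $d+1$.

\medskip\noindent\emph{A deviation bound.} Consider the sets $A\times(-\infty,y]$, where $A$ is a union of $l$ members of $\mathcal H$. They have at most $(2n+1)^{(d+1)l+1}$ traces on $2n$ points. Apply (\ref{eq:vc}) and sum over $l\ge1$. With probability at least $1-1/(2n)$, for all $l$ and all such sets,
\begin{equation}\label{eq:dev}
(\mu-\mu_n)(A\times(-\infty,y])\le C\sqrt{\nu(A)\,l\,d(\log n)/n}.
\end{equation}
We work on this event.

\medskip\noindent\emph{The greedy construction.} Start with $A=\emptyset$ and run through $j=N,N-1,\ldots,0$. At stage $j$, as long as there is an affine $a\le\psi$ with $\nu(\{a>t_j\}\setminus A)>\beta$, add $\{a>t_j\}$ to $A$. Let $A_j$ be the set at the end of stage $j$. Then $A_N\subset\cdots\subset A_0$, $A_j\subset\{\psi>t_j\}$, and
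\begin{equation}\label{eq:stop}
\nu(\{a>t_j\}\setminus A_j)\le\beta\quad\text{for every affine }a\le\psi.
\end{equation}
The set $A_j$ is a union of at most $\nu(A_j)/\beta$ members of $\mathcal H$, so its complexity is proportional to its mass. Hence (\ref{eq:beta}) and (\ref{eq:dev}) give the relative bound
\begin{equation}\label{eq:rel}
(\mu-\mu_n)(A_j\times(-\infty,y])\le C_1\eta\,\nu(A_j).
\end{equation}
Choose $\eta_0$ with $C_1\eta_0\le1/2$. Taking $y=2$ shows that $\nu(A_j)\le2\mu_n(A_j\times\R)$. As $\psi(X_i)\le3\sqrt n\le t_N$ for all $i$, no set is added at stage $N$, and $A_N=\emptyset$.

Define
\[ f_0=1+\sum_{j<N}(t_{j+1}-t_j)\ind_{A_j}. \]
Then $f_0\le(1+\eta)\psi$, and $\{f_0>t\}=A_j$ for $t_j\le t<t_{j+1}$. Consequently
\[ Q:=\int(f_0-1)^2d\nu=\int_1^\infty2(t-1)\nu(f_0>t)\,dt\le2\|f_0-1\|_n^2\le C. \]
We also have
\[ (f_0(X)-Y)_+^2=2\int_1^\infty\!\!\int_1^t\ind\{f_0(X)>t,\ Y\le y\}\,dy\,dt. \]
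Integrating (\ref{eq:rel}) and using $\|\psi\|_n\le3$, we obtain
\begin{equation}\label{eq:low}
\E(f_0(X)-Y)_+^2\le\|(f_0-Y)_+\|_n^2+C_1\eta Q\le\|(\psi-Y)_+\|_n^2+C\eta.
\end{equation}

\medskip\noindent\emph{Reduction to a finite family.} By (\ref{eq:net}) there is a deterministic $\mathcal H'\subset\mathcal H$ with $\log|\mathcal H'|\le Cd\log n$ such that every member of $\mathcal H$ differs from a member of $\mathcal H'$ by a set of $\nu$-measure at most $\beta^2$. Replace each set chosen above by such an approximation. This gives nested sets $A_j'$ with $A_N'=\emptyset$ and
\[ \nu(A_j\triangle A'_j)\le\beta\,\nu(A_j). \]
Let $f$ be defined from the $A'_j$ as $f_0$ was from the $A_j$. Both $\int(f-f_0)_+^2d\nu$ and $\E(f(X)-Y)_+^2-\E(f_0(X)-Y)_+^2$ are at most
\[ \int_1^\infty2(t-1)\nu(f>t\ge f_0)\,dt\le\beta Q\le C\eta. \]
Since $(f_0-\psi)_+\le\eta f_0$, this and (\ref{eq:low}) give
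\begin{equation}\label{eq:half1}
\int(f-\psi)_+^2d\nu\le C\eta,\qquad\E(f(X)-Y)_+^2\le\|(\psi-Y)_+\|_n^2+C\eta.
\end{equation}
If $f(x)=t_j$, then $x\notin A'_j$. By (\ref{eq:stop}), every affine $a\le\psi$ therefore satisfies
\[ \nu(a>f)\le\sum_{j=0}^N\nu(\{a>t_j\}\setminus A'_j)\le2(N+1)\beta=\delta. \]
A closed convex function is the supremum of its affine minorants, so $\psi\le T_\delta f$.

The function $f$ is determined by at most $1/\beta$ members of $\mathcal H'$ and the stages at which they were chosen. It thus belongs to a deterministic family $\mathcal F$ with
\[ \log|\mathcal F|\le Cd(\log n)/\beta\le C\eta^2n. \]
For each $f\in\mathcal F$, the variable $(Y-T_\delta f(X))_+^2$ lies in $[0,1]$. By Hoeffding's inequality and a union bound, with probability at least $1-1/(2n)$ its mean exceeds its empirical mean by at most $C\eta$, for all $f\in\mathcal F$ at once. For our $f$ this gives
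\[ \E(Y-T_\delta f(X))_+^2\le\|(Y-\psi)_+\|_n^2+C\eta. \]
Adding this to (\ref{eq:half1}) bounds $L_\delta^\circ(f)$, and hence $L_\delta(f)$. The two exceptional events have total probability at most $1/n\le\eta$. \qed

\subsection{Proof of Lemma \ref{l:fix}}\label{p:fix}
Like $L_\delta(f)$, the quantity $J(g)$ is a mean squared distance from $Y$ to an interval determined by $X$. So $J_*^{1/2}$ and $V(0+)^{1/2}$ are $1$-Lipschitz in $Y$. Both are unchanged when a constant is added to $Y$. We may thus assume that $Y$ is bounded and nonnegative.

Choose $f_j\ge0$ with $L^\circ_{2^{-j}}(f_j)\to V(0+)$. These functions are bounded in $L^2(\nu)$. By Mazur's lemma, there are finite convex combinations of the tails $f_j,f_{j+1},\ldots$ that converge in $L^2(\nu)$ to some $F\ge0$. By Lemma \ref{l:basic}(iii) and convexity, $L^\circ_{2^{1-j}}$ of the $j$th combination is at most $\sup_{i\ge j}L^\circ_{2^{-i}}(f_i)$. Passing to a subsequence and renaming, we may assume that
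\[ f_j\to F\ \text{ in }L^2(\nu)\text{ and }\nu\text{-a.e.},\qquad\sum_j\delta_j<\infty,\qquad\limsup_jL^\circ_{\delta_j}(f_j)\le V(0+). \]
The function $H=\limsup_jT_{\delta_j}f_j$ is convex and nonnegative. By Fatou's lemma,
\begin{equation}\label{eq:FH}
\E(F(X)-Y)_+^2+\E(Y-H(X))_+^2\le V(0+).
\end{equation}
If $a$ is admissible for $(f_j,\delta_j)$, then $\nu(f_j\ge a(x))\ge D(x)-\delta_j$. By Markov's inequality, $H$ is finite on $\core$.

For $x\in\core$ choose $a_j$ admissible for $(f_j,\delta_j)$ with $\limsup_ja_j(x)=H(x)$, and put $g_x=\limsup_ja_j$. This is a Borel convex function with $g_x\le H$ and $g_x(x)=H(x)$. By the Borel--Cantelli lemma, $g_x\le F$ $\nu$-almost everywhere.

By Lemma \ref{l:core}, $\core$ is a countable union of relatively open convex sets. Choose a countable dense subset of each. Let $g$ be the supremum of $0$ and of the $g_x$ over all the chosen points $x$. Then $g$ is Borel and convex, $0\le g\le H$, and $g\le F$ almost everywhere. On each of the relatively open sets, $g$ and $H$ are finite, hence continuous, and they agree on a dense subset. So $g=H$ on $\core$, and (\ref{eq:FH}) gives $J(g)\le V(0+)$. \qed

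\subsection{Proof of Lemma \ref{l:grow}}\label{p:grow}
\emph{Part (i).} Let $G\in\mathcal G$ have $J_\Delta(G)<\infty$. Off a Lebesgue null set, $G\vee(-M)$ equals its closure. The closure is an increasing limit of members of $\mathcal G_0$ that are at least $-M$, because its affine minorants are nondecreasing in $z$. Also
\[ J_\Delta(G\vee(-M))\le J_\Delta(G)+\E_\infty(-M-Y)_+^2. \]
Dominated convergence and a diagonal argument give $G_j\in\mathcal G_0$ with $\limsup J_\Delta(G_j)\le J_\Delta(G)$ and $\vartheta_{G_j}\to\vartheta_G$ in probability. In particular, $v(\Delta)$ is also the infimum over $\mathcal G_0$.

For $G',G''\in\mathcal G_0$, the parallelogram law gives
\[ \E_\infty(\vartheta_{G'}-\vartheta_{G''})^2\le2J_\Delta(G')+2J_\Delta(G'')-4v(\Delta). \]
So $\vartheta_{G_j}$ has the same $L^2$ limit $\vartheta$ along all minimizing sequences in $\mathcal G_0$. Along a subsequence that converges almost surely, $G=\limsup G_j$ belongs to $\mathcal G$ and satisfies $G(W,Z)\le\vartheta\le G(W,Z+\Delta)$. Thus $G$ is a minimizer. By the previous paragraph, every minimizer has $\vartheta_G=\vartheta$.

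\medskip\noindent\emph{Part (ii), upper bound.} By (A1) and the hypothesis on $\delta$,
\begin{equation}\label{eq:delta}
\delta^{2/(m-1)}=2s\Delta(1+o(1)).
\end{equation}
Define $\alpha\in(0,\pi/2)$ by $(\sin\alpha)^{m-1}=\delta$. A spherical cap of angle $\alpha$ lies in a ball of radius $\sin\alpha$. Surface area is monotone on convex bodies, so $\PP(\langle U,u\rangle>\cos\alpha)\le\delta$ for every unit vector $u$.

Let $\ell$ be one of the affine pieces of $G'$. The affine function
\[ a(w,x')=\ell\Big(w,\ \frac1s\Big(\frac{\langle x',u\rangle}{\cos\alpha}-1\Big)\Big) \]
is at most $f$ unless $\langle x',u\rangle>|x'|\cos\alpha$. It is therefore admissible. Maximizing over $u$ and $\ell$ gives
\[ T_\delta f(X)\ge G'(W,Z'),\qquad Z'=Z+(1+sZ)\,\frac{1/\cos\alpha-1}{s}. \]
By (\ref{eq:delta}), $Z'-Z\to\Delta$ in $L^2$. The variable $\vartheta'=(Y\vee G'(W,Z))\wedge G'(W,Z')$ lies in the band of $(f,\delta)$, so
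\[ L_\delta(f)+\|\theta_{f,\delta}-\vartheta'\|_2^2\le\|Y-\vartheta'\|_2^2. \]
Since $G'$ is Lipschitz, $\|\vartheta'-\vartheta_{G'}\|_2\to0$. By (A3), the right side of the last display tends to $J_\Delta(G')$. All of (ii) will follow once we show that $\liminf V(\delta)\ge v(\Delta)$.

\medskip\noindent\emph{Part (ii), lower bound.} By (A3) and truncation, as in Section \ref{p:fix}, we may assume that $Y$ is nonnegative and uniformly bounded. Pass to a subsequence along which $V(\delta)$ tends to its lower limit, and choose $f_d\ge0$ with $L^\circ_\delta(f_d)=V(\delta)+o(1)$. Average over directions:
\[ F_d(w,z)=\E f_d(w,(1+sz)_+U),\qquad H_d(w,z)=\E\,T_\delta f_d(w,(1+sz)_+U). \]
The function $(w,\rho)\mapsto\E\,T_\delta f_d(w,\rho U)$ is convex, and it is even in $\rho$. Hence $H_d\in\mathcal G$. By Jensen's inequality,
\[ L^\circ_\delta(f_d)\ge\E(F_d(W,Z)-Y)_+^2+\E(Y-H_d(W,Z))_+^2. \]
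By (A2), the $F_d$ are bounded in $L^2(K)$ for each compact $K\subset O$. Along a further subsequence they converge weakly in all these spaces to some $F$. Along it, let $H=\limsup H_d\in\mathcal G$. Apply weak lower semicontinuity on compact sets to the first term. Apply convergence in total variation and Fatou's lemma to the second, which is bounded. This gives
\begin{equation}\label{eq:FH2}
\liminf V(\delta)\ge\E_\infty(F(W,Z)-Y)_+^2+\E_\infty(Y-H(W,Z))_+^2.
\end{equation}

It remains to compare $H$ with $F$. Fix $\Delta'>\Delta$ and $(w,z)$ with $(w,z+\Delta')\in O$. For small $r>0$, the set
\[ K=(w+[-r,r]^k)\times[z-2r,z+\Delta'+2r] \]
lies in $O$. For a unit vector $u$, let $x=(w,(1+sz)u)$ and
\[ \xi=(\omega,\ s\zeta u+\chi). \]
Here $(\omega,\zeta)$ is uniform on $[-r,r]^{k+1}$, and $\chi$ is independent of it and uniform in the ball of radius $\sqrt{2s\Delta'}$ in $u^\perp$. The vector $\xi$ is symmetric. Write $|\chi|^2=2s\Delta'b$. Then $0\le b\le1$ and $b\to1$ in probability. The standardized length $\tilde z$ of the last $m$ coordinates of $x+\xi$ satisfies
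\[ (1+s\tilde z)^2=(1+s(z+\zeta))^2+2s\Delta'b. \]
Hence, uniformly,
\begin{equation}\label{eq:zt}
\tilde z=z+\zeta+\Delta'b+O(s),\qquad\partial\tilde z/\partial\zeta=1+O(s).
\end{equation}
In particular $(w+\omega,\tilde z)\in K$ for large $d$.

Let $\kappa_m$ be the volume of the unit ball of $\R^m$. On the support of $x+\xi$, the densities of $X$ and of $x+\xi$ are respectively
\[ \frac{q_d(w+\omega,\tilde z)}{s\,m\kappa_m(1+s\tilde z)^{m-1}}\qquad\text{and}\qquad\frac1{(2r)^{k+1}s\,\kappa_{m-1}(2s\Delta')^{(m-1)/2}}. \]
The ratio of the second to the first is at most $e^{o(d)}(2s\Delta')^{-(m-1)/2}$. By (\ref{eq:delta}), every set $A$ with $\nu(A)\le\delta$ therefore satisfies
\[ \PP(x+\xi\in A)\le\gamma_d:=e^{o(d)}(\Delta/\Delta')^{(m-1)/2}\to0. \]
Let $a$ be admissible for $(f_d,\delta)$. With probability at least $1-2\gamma_d$, we have $a\le f_d$ at both $x+\xi$ and $x-\xi$. On that event $2a(x)\le f_d(x+\xi)+f_d(x-\xi)$. Since $f_d\ge0$, we conclude that
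\[ (1-2\gamma_d)\,T_\delta f_d(x)\le\E f_d(x+\xi). \]
Average over $u$. By rotational invariance,
\[ (1-2\gamma_d)H_d(w,z)\le\E F_d(w+\omega,\tilde z). \]
By (\ref{eq:zt}), the density of $(w+\omega,\tilde z)$ is bounded and converges in $L^2(K)$ to the uniform density on the cube of side $2r$ centered at $(w,z+\Delta')$. So $H(w,z)$ is at most the mean of $F$ over this cube.

Let $r\to0$. At every Lebesgue point $(w,z)\in O$ of $F$ we obtain $H(w,z-\Delta')\le F(w,z)$ for all $\Delta'>\Delta$. Define $G(w,z)=\sup_{\Delta'>\Delta}H(w,z-\Delta')$ on $O$, and $G=\infty$ elsewhere. Then $G\in\mathcal G$ and $G\le F$ almost everywhere on $O$. A monotone function has countably many jumps, so $G(w,z+\Delta)\ge H(w,z)$ almost everywhere. The right side of (\ref{eq:FH2}) is thus at least $J_\Delta(G)\ge v(\Delta)$. \qed

\appendix
\section{Appendix}
\subsection{Results from convex analysis}
\cite{cm} define the convex core of $\nu$ as the intersection of all convex Borel sets of full measure. They prove that it has at most countably many faces.

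\begin{lemma}\label{l:core}
The set $\core=\{D>0\}$ is the convex core of $\nu$, and it is a countable union of relatively open convex sets. A given point $x\notin\core$ is almost surely outside the convex hull of $X_1,\ldots,X_n$.
\end{lemma}
\begin{proof}
Let $D(x)=0$, and choose closed halfspaces $H_j\ni x$ with $\nu(H_j)\le2^{-j}$. The set $\liminf H_j^c$ is convex and Borel, has full measure and omits $x$. This gives one inclusion and the last assertion.

Let $D(x)>0$. By the uniform law of large numbers for halfspaces, almost surely every closed halfspace containing $x$ contains a design point once $n$ is large. So $x$ is in the convex hull of the design, and hence in any given convex Borel set of full measure. Finally, a convex set is the union of the relative interiors of its faces \citep[Theorem 18.2]{rock}.
\end{proof}

\subsection{Results from empirical process theory}
Suppose that a suitably measurable class of sets has at most $S$ traces on any $2n$ points. Vapnik's inequality, in the form proved by \cite{ast}, states that
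\begin{equation}\label{eq:vc}
\PP\Big(\mu(A)-\mu_n(A)>t\sqrt{\mu(A)}\ \text{ for some }A\text{ in the class}\Big)\le4Se^{-nt^2/4}.
\end{equation}
For any probability measure $\nu$ and $0<t<1$, a class of VC dimension $d+1$ has a $t$-net for the distance $\nu(A\triangle A')$ of cardinality at most
\begin{equation}\label{eq:net}
(C/t)^{Cd};
\end{equation}
see Theorem 2.6.4 of \cite{vw}.

\end{document}
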